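# Linear-Quadratic Time-Inconsistent Stackelberg Games with a Common Input: The Critical Gain for Time-Consistent Open-Loop Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how weak the interaction in a linear-quadratic Stackelberg differential game must be to guarantee a time-consistent open-loop equilibrium in the sense of Moon and Yang. The horizon is fixed, the players share an input matrix, the noise is additive, and the discount functions are convex and Lipschitz. Interaction is measured by the squared $L^2$ gains from the input to the two weighted states. If the follower discounts exponentially, gains of at most $1/3$ give a unique equilibrium in every dimension. For every other discount function of the follower, no dimension-free bound suffices: in state dimension $n$, the critical gain is of order $\sqrt{\log\log n/\log n}$. The examples without equilibrium have time-varying coefficients and may have identical players. In them, the follower's Riccati equation is globally solvable, and both the Nash equilibrium and the committed leader's optimum exist uniquely. A variant has infinitely many equilibria. An undiscounted example with multiplicative noise shows that a terminal mean-field term can also destroy existence at arbitrarily small gain.

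**Index Terms**—Stackelberg differential games, time inconsistency, equilibrium control, small-gain theorem, triangular factorization.

## I. Introduction

Since Strotz [2], a decision maker with nonexponential discounting has been modeled as a succession of selves who play a game against one another. For linear-quadratic (LQ) control, Hu, Jin and Zhou [3], [4] and Yong [5] developed the corresponding open-loop equilibrium. Moon and Yang [1] carried this notion to leader-follower games, whose committed solution had been studied in [6]. Their construction assumes that certain nonsymmetric Riccati differential equations (RDEs) are solvable. They leave solvability and the uniqueness of the leader's control open, and suggest Picard iteration under suitable assumptions on the coefficients.

Ni, Liu and Zhang [7] characterize unique solvability of a related discrete-time game through Riccati-like recursions. Lü, Ma and Wang [8] prove global solvability for *closed-loop* equilibria in scalar and fully actuated cases, and note that solvability of the equations of [1] remains unclear. In both papers the follower's own problem is time consistent. Chen, Li and Wang [9] show that nonexponential discounting can rule out stationary linear closed-loop equilibria for one controller on an infinite horizon. To our knowledge, no earlier work determines the reach of a smallness assumption in the game of [1].

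The natural such assumption is a bound on the $L^2$ gain, as in the small-gain theorem [10]. In our setting it works in every dimension for one time-inconsistent player, for two such players moving simultaneously, and for a committed leader. We show that it fails when the two features of [1] are combined: a leader who cannot commit and a follower who is time inconsistent.

### A. Problem Statement and Main Results

We consider games with a common input matrix, additive noise and convex Lipschitz discount functions $d_1,d_2$. Let $\gamma_1$ and $\gamma_2$ be the squared gains of the leader and the follower, with $\gamma_2<1$. Let $\ell$ be the Lipschitz constant of $d_2$. We prove the following.

1. The leader's stationarity condition is necessary as well as sufficient (Theorem 2).
2. A unique equilibrium exists if $d_2$ is exponential and $\gamma_1,\gamma_2\le1/3$. For any $d_2$, it exists if $\gamma_2\le 1/C_0$ and $\gamma_1\le\frac14(1+n\ell T)^{-C_0\gamma_2^2}$, where $C_0$ is an absolute constant (Theorem 3).
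3. The exponent has the correct order for *every* nonexponential $d_2$. There is $c=c(T,d_1,d_2)>0$ such that, if $\gamma\le c$ and $n^{-c\gamma^2}\le\kappa\le1/6$, some game with $\gamma_2\le\gamma$ and $\gamma_1\le\kappa$ has no equilibrium, and another has infinitely many (Theorem 4). This determines the order of the critical gain (Corollary 1).
4. Outside this class, an undiscounted game with multiplicative noise and a mean-field term can have no equilibrium at arbitrarily small gain (Theorem 5).

The reason is that the leader's selves see a *triangular factor* of the follower's equilibrium operator. A self-adjoint operator near the identity has bounded triangular factors, but a non-self-adjoint one need not. We use the factorization ideas of Gohberg and Krein and Macaev's theorem [11]. Feischl [12] used triangular truncation in Schatten norms to bound LU factors. The Cauchy matrix in our examples is the classical Toeplitz matrix with a pure jump symbol [13].

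Section II formulates the game. Sections III and IV treat the follower and the leader, Section V gives the examples, and Section VI concludes. Longer proofs are in the appendices.

*Notation:* $W$ is a scalar Brownian motion with augmented natural filtration $(\mathcal F_t)$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The set of adapted square-integrable $\mathbb R^m$-valued controls on $[t,T]$ is $\mathcal U[t,T]$. We write $|x|_Q^2=x^\top Qx$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$, so $\|\cdot\|_2$ is the Hilbert–Schmidt (HS) norm. On $\mathcal H=L^2([0,T];\mathbb R^m)$, $\Pi_r$ is multiplication by $1_{[r,T]}$. The measure $\nu$ is Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and $\nu$-integrals up to $T$ include this mass.

## II. Problem Statement

The leader chooses $u=u_1$ and the follower chooses $v=u_2$ in
$$dx(s)=[A(s)x(s)+B(s)(u(s)+v(s))]\,ds+\sigma\,dW(s),\tag{1}$$
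where $x(s),\sigma\in\mathbb R^n$. From $x(t)=\xi$, player $i$ has the cost
$$J_i(t,\xi;u,v)=\mathbb E_t\Big[\int_t^T d_i(s-t)|u_i(s)|^2ds+\int_t^T d_i(s-t)|x(s)|^2_{Q_i(s)}\,\nu(ds)\Big].\tag{2}$$
The matrices $A$, $B$ and $Q_i\ge0$ are deterministic, bounded and measurable, and $Q_i(T)$ is the terminal weight.

Each $d_i$ is a *discount function*: it is positive, nonincreasing, convex and Lipschitz on $[0,T]$, with $d_i(0)=1$. Hyperbolic discounting is an example. We call $d_i$ *exponential* if $d_i(\tau)=e^{-\rho\tau}$ on $[0,T]$ for some $\rho\ge0$. After one constant coordinate is added to carry the noise, (1)–(2) is a special case of the model of [1] and satisfies its positivity assumptions.

Given $r$, $\epsilon$ and controls $u,u'$, let $u^\epsilon$ equal $u'$ on $[r,r+\epsilon)$ and $u$ elsewhere. Define $v^\epsilon$ in the same way. The following is [1, Definition 2], applied at each time to the current state as in [3], [5]. Lower limits are taken almost surely along every sequence $\epsilon\downarrow0$.

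**Definition 1:** Let $x$ be the state generated by $(u,v)$.

(i) The control $v$ is an *equilibrium control of the follower* for $(t,\xi,u)$ if, for a.e. $r\in[t,T)$ and all $v'\in\mathcal U[r,T]$,
$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big[J_2(r,x(r);u,v^\epsilon)-J_2(r,x(r);u,v)\big]\ge0.$$
It exists uniquely in all games considered below, and is denoted by $v[t,\xi,u]$.

(ii) The pair $(u,v)$ is an *equilibrium* from $x_0$ if $v=v[0,x_0,u]$ and, for a.e. $r$ and all $u'\in\mathcal U[r,T]$,
$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big[J_1(r,x(r);u^\epsilon,v[r,x(r),u^\epsilon])-J_1(r,x(r);u,v)\big]\ge0.$$

Let $\Phi$ be the transition matrix of $A$. Define $G_i:\mathcal H\to L^2(\nu;\mathbb R^n)$ by the kernel
$$g_i(s,t)=1_{t<s}\,Q_i(s)^{1/2}\Phi(s,t)B(t).$$
We call $\gamma_i=\|G_i\|^2$ the *gain* of player $i$, and assume throughout that $\gamma_2<1$.

**Definition 2:** Fix $T,d_1,d_2$. The *critical gain* $\gamma^*(n)$ is the supremum of those $\gamma\le1$ for which every game (1)–(2) of state dimension $n$ with $\gamma_1,\gamma_2<\gamma$ has an equilibrium from every $x_0$.

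An integral operator is *causal* if its kernel vanishes for $s<t$. If $F$ is causal, or the identity plus a causal operator, let $F^{[d]}$ be obtained by multiplying the kernel by $d(s-t)$. By convexity, a discount function has the form
$$d(\tau)=\int_{(0,\infty]}(1-\tau/h)_+\,\mu(dh)\tag{3}$$
for a probability measure $\mu$. Hence $d(|\tau|)$ is the restriction of a characteristic function (Pólya's criterion). It follows that $F^{[d]}$ is an average of the operators $e^{\mathrm i\theta\cdot}Fe^{-\mathrm i\theta\cdot}$, so
$$\|F^{[d]}\|\le\|F\|.\tag{4}$$

## III. Follower's Equilibrium Control

Put $K=(G_2^{[d_2]})^*G_2$. This operator has a bounded kernel, and $\|K\|\le\gamma_2$. Conditions of the following type are known [4], [5].

**Proposition 1:** The control $v$ is an equilibrium control of the follower for $(t,\xi,u)$ if and only if, for a.e. $s\in[t,T]$,
$$v(s)=-B(s)^\top\mathbb E_s\int_s^T d_2(r-s)\Phi(r,s)^\top Q_2(r)x(r)\,\nu(dr).\tag{5}$$
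There is exactly one such control.

*Proof:* The equivalence is proved in Appendix A. The right side of (5) is affine in $v$, with linear part $-\mathbb E_s(Kv)(s)$. It is therefore a contraction of $\mathcal U[t,T]$. ∎

When $u=0$ and $\sigma=0$, the resulting state is $x(s)=\Psi(s,t)\xi$ for a deterministic matrix $\Psi$. The contraction estimate and (5) bound $x$ and $v$ by a constant times $|\xi|$. Uniqueness gives $\Psi(s,r)\Psi(r,t)=\Psi(s,t)$, so $\Psi$ is Lipschitz in both variables. Set
$$P(s,t)=\int_s^T d_2(r-t)\Phi(r,s)^\top Q_2(r)\Psi(r,s)\,\nu(dr).$$
Then $v(s)=-B^\top P(s,s)x(s)$, and $\Psi$ is the transition matrix of $A-BB^\top P(s,s)$. Differentiation gives
$$-\partial_sP(s,t)=A^\top P(s,t)+P(s,t)\big[A-BB^\top P(s,s)\big]+d_2(s-t)Q_2(s),\tag{6}$$
with $P(T,t)=d_2(T-t)Q_2(T)$. Thus the follower's RDE of [1] has a global solution.

Let $V$ be the operator with kernel $-1_{t<s}B(s)^\top P(s,s)\Psi(s,t)B(t)$. This kernel is the follower's reaction at time $s$ to an impulse at time $t$. Put $Y=I+V$. By variation of constants, $G_iY$ has the kernel $1_{t<s}Q_i(s)^{1/2}\Psi(s,t)B(t)$. Equation (5) then says
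$$V+\mathcal T(K+KV)=0,\tag{7}$$
where $\mathcal T$ multiplies a kernel by $1_{t<s}$.

For any HS operator $K$ with $\|K\|<1$, equation (7) has exactly one HS solution, by contraction in $\|\cdot\|_2$. Write $Y(K)=I+V$ for it. Let $\mathcal C$ be the set of operators of the form $I+$ (causal HS), and let $\mathcal C^*$ be the set of their adjoints. Both sets are closed under products, and $Y(K)$ is the unique $Y\in\mathcal C$ with $(I+K)Y\in\mathcal C^*$.

Suppose that $S$ is self-adjoint and HS with $\|S\|<1$, and let $Y_0=Y(S)$. Then $Y_0^*(I+S)Y_0$ is self-adjoint and lies in $\mathcal C^*$, so it equals $I$. Thus $Y_0$ is injective, hence invertible by the Fredholm alternative, and
$$(Y_0^{-1})^*=(I+S)Y_0\in\mathcal C^*,\qquad \|Y_0\|^2\le\frac1{1-\|S\|},\qquad \|Y_0^{-1}\|^2\le1+\|S\|.\tag{8}$$
We also need Macaev's theorem [11, Ch. III]: there is an absolute constant $c_0\ge1$ such that every HS operator $E$ on $\mathcal H$ satisfies
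$$\|\mathcal TE\|_p\le c_0\,p\,\|E\|_p,\qquad 2\le p<\infty.\tag{9}$$
Put $C_0=160c_0$.

**Theorem 1:** (i) If $d_2$ is exponential, then $\|Y\|\le\sqrt{1+\gamma_2}/(1-\gamma_2)$.

(ii) If $d_2$ has Lipschitz constant $\ell$ and $\gamma_2\le1/C_0$, then $\|Y\|\le3(1+n\ell T)^{C_0\gamma_2^2}$.

*Proof:* Drop the index $2$, and assume $\gamma>0$.

(i) Let $D$ be multiplication by $e^{-\rho s/2}$. Then $DGD^{-1}=G^{[\sqrt d]}$, and
$$S:=DKD^{-1}=(DGD^{-1})^*(DGD^{-1})$$
is self-adjoint with $\|S\|\le\gamma$. Conjugation by $D$ preserves $\mathcal C$ and $\mathcal C^*$, so $Y_0=Y(S)=DYD^{-1}$. By (8), $(I+K)Y$ is the adjoint of $DY_0^{-1}D^{-1}=(Y_0^{-1})^{[\sqrt d]}$. By (4), its norm is at most $\sqrt{1+\gamma}$. This proves (i).

(ii) Put $S=\mathcal TK+(\mathcal TK)^*$ and $U=K-S$, so that $I+U\in\mathcal C^*$.

*Step 1: $\|S\|\le4\gamma$.* The kernel of $S$ is
$$\int d(s-\max(t,t'))\,g(s,t)^\top g(s,t')\,\nu(ds).$$
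By (3), it suffices to treat $d(\tau)=(1-\tau/h)_+$. In that case
$$\langle w,Sw\rangle=\|Gw\|^2-\frac1h\int_0^T\|1_{(r,r+h)}G1_{[0,r)}w\|^2dr.$$
On $(r,r+h)$, causality gives $G1_{[0,r)}w=Gw-G1_{[r,r+h)}w$. The subtracted term is therefore at most $2\|Gw\|^2+2\gamma\|w\|^2\le4\gamma\|w\|^2$. This proves the claim, and also $\|U\|\le5\gamma$.

*Step 2: $\|U\|_2\le2\gamma\sqrt{n\ell T}$.* The operator $1_{(r,T]}G1_{[0,r)}$ factors through the state at time $r$, so its rank is at most $n$. Since $(1-d(\tau))^2\le\ell\tau$,
$$\|G^{[d]}-G\|_2^2\le\ell\iint(s-t)\|g(s,t)\|_2^2\,dt\,\nu(ds)=\ell\int_0^T\|1_{(r,T]}G1_{[0,r)}\|_2^2\,dr\le n\ell T\gamma.$$
With $K'=(G^{[d]}-G)^*G$ we have $U=(K'-\mathcal TK')-(\mathcal TK')^*$, and the claim follows.

*Step 3: factorization.* Let $Y_0=Y(S)$ and $E=-Y_0^*(I+U)^{-1}USY_0$. By (8),
$$(I+K)Y_0=(I+U)(Y_0^{-1})^*(I+E).$$
As $\|Y_0\|^2\le2$ and $\|(I+U)^{-1}\|\le2$, we have
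$$\|E\|\le80\gamma^2,\qquad \|E\|_2\le80\gamma^2\sqrt{n\ell T}.$$
Both $I+U$ and $(Y_0^{-1})^*$ lie in $\mathcal C^*$. Hence $Y=Y_0\,Y(E)$.

Write $Y(E)=I+X$ and take $p=1/(C_0\gamma^2)\ge2$. Then
$$\|E\|_p\le\|E\|^{1-2/p}\|E\|_2^{2/p}\le80\gamma^2(n\ell T)^{1/p}.$$
Equations (7) and (9) give $\|X\|_p\le\frac12(n\ell T)^{1/p}+\frac12\|X\|_p$. Therefore $\|Y\|\le\sqrt2\,(1+(n\ell T)^{1/p})$, which implies (ii). ∎

## IV. Leader's Equilibrium Control

The stationarity condition of [1] takes the form (10) below. For the games (1)–(2) it is also necessary.

**Theorem 2:** A pair $(u,v)$ is an equilibrium if and only if (5) holds and, for a.e. $t$,
$$u(t)=-B(t)^\top\mathbb E_t\int_t^T d_1(s-t)\Psi(s,t)^\top Q_1(s)x(s)\,\nu(ds).\tag{10}$$

*Proof:* See Appendix A. ∎

The state depends only on $w=u+v$. Equilibria are therefore in bijection with the solutions of
$$w(t)=-\mathbb E_t\int_t^T k(t,s)x(s)\,\nu(ds),\tag{11}$$
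where
$$k(t,s)=B(t)^\top\big[d_2(s-t)\Phi(s,t)^\top Q_2(s)+d_1(s-t)\Psi(s,t)^\top Q_1(s)\big].$$
The linear part of the right side of (11) is $-\mathbb E_t(\mathcal Lw)(t)$, with
$$\mathcal L=K+\big((G_1Y)^{[d_1]}\big)^*G_1,\qquad\|\mathcal L\|\le\gamma_2+\gamma_1\|Y\|.\tag{12}$$

**Theorem 3:** Suppose that one of the following holds:

(i) $d_2$ is exponential and $\gamma_1,\gamma_2\le1/3$;

(ii) $\gamma_2\le1/C_0$ and $\gamma_1\le\frac14(1+n\ell T)^{-C_0\gamma_2^2}$.

Then (1)–(2) has exactly one equilibrium for every $x_0$ and $\sigma$, and Picard iteration of (11) converges.

*Proof:* In both cases, Theorem 1 and (12) give $\|\mathcal L\|<1$. ∎

Two related problems do not involve $Y$ in their solvability conditions. In the time-consistent Nash game, each player satisfies (5) with his own weights. By contraction, there is a unique equilibrium if $\gamma_1+\gamma_2<1$. A leader who commits at time $0$ minimizes $J_1(0,x_0;u,v[0,x_0,u])$. This functional is continuous, strictly convex and coercive in $u$, so it has a unique minimizer.

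Call $r\in[0,T)$ a *singular time* of $\mathcal L$ if $I+\Pi_r\mathcal L\Pi_r$ is not invertible.

**Proposition 2:** Suppose that $\mathcal L$ has a singular time. Then it has a largest one, $r^*$, and the following hold.

(i) For every $\sigma$ outside a proper subspace of $\mathbb R^n$, there is no equilibrium from any $x_0$.

(ii) If $B$ is replaced by $1_{[r^*,T]}B$, the gains do not increase, and for $\sigma=x_0=0$ there are infinitely many equilibria.

*Proof:* Since $\mathcal L$ is compact, $\Pi_r\mathcal L\Pi_r$ is norm continuous in $r$. It vanishes at $r=T$, so $r^*<T$ exists. Let $w^0\ne0$ be a null vector at $r^*$, and let $x^0$ be its noise-free state with $x^0(r^*)=0$. The multiples of $w^0$ prove (ii).

For $r>r^*$, the noise-free equation (11) on $[r,T]$ with $x(r)=\xi$ has a unique deterministic solution $\Omega_r\xi$. In particular, $\Pi_rw^0=\Omega_rx^0(r)$. By the Cauchy–Schwarz inequality, $|x^0(r)|^2=O(r-r^*)$. Hence $\int_{r^*}^T\|\Omega_r\|^2dr=\infty$, and
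$$\mathcal S=\Big\{\xi:\int_{r^*}^T\|\Omega_r\xi\|^2dr<\infty\Big\}$$
is a proper subspace.

Suppose that $w\in\mathcal U[0,T]$ solves (11). Write $w(s)=\mathbb Ew(s)+\int_0^s\omega(s,r)\,dW(r)$. By the stochastic Fubini theorem, the corresponding integrand of $x(s)$ is
$$\chi(s,r)=\Phi(s,r)\sigma+\int_r^s\Phi(s,\tau)B(\tau)\omega(\tau,r)\,d\tau.$$
Comparing integrands in (11) gives $\omega(t,r)=-\int_t^Tk(t,s)\chi(s,r)\,\nu(ds)$ for a.e. $r<t$. Thus $\omega(\cdot,r)=\Omega_r\sigma$ almost surely, for a.e. $r>r^*$. The Itô isometry gives
$$\int_{r^*}^T\|\Omega_r\sigma\|^2dr\le\mathbb E\int_0^T|w|^2ds<\infty,$$
so $\sigma\in\mathcal S$. ∎

## V. Examples

Both examples use two generations of selves who weight future costs in different proportions.

Identify $\mathbb R^2$ with $\mathbb C$. Controls lie in $\mathbb C$, and states lie in $\mathbb C^N\oplus\mathbb C^N=\mathbb R^{4N}$. Inner products and transposes are the real ones. Let $\iota_k$ be the inclusion of the $k$th complex coordinate.

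Take disjoint intervals $I_0$ and $I_1$ of length $\eta$, with $I_0$ first. Cut each into $N$ equal slots, and number the slots $1,\dots,2N$ in time order. Set $B=\sqrt{N/\eta}\,\iota_k$ on slot $k$ and $B=0$ elsewhere. Then $Rw=\int_0^TBw\,dt$ satisfies $RR^*=I$.

Fix numbers $\beta^{(i)}_{gj}\in(0,1]$ for players $i=1,2$, generations $g=0,1$, and $j=1,2,3$. Given $\lambda>0$ and matrices $\Gamma_1,\Gamma_2,\Gamma_3\ge0$, put $H_i(t)=\sum_j\beta^{(i)}_{gj}\Gamma_j$ on $I_g$, and $H_i=0$ elsewhere. Define
$$\begin{aligned}\Psi_0(t)&=\Big(I+\int_t^TBB^\top H_2\,ds\Big)^{-1},\\ k_0(t)&=B(t)^\top\big[H_2(t)+\lambda\Psi_0(t)^\top H_1(t)\big],\\ (\mathcal L_0w)(t)&=k_0(t)Rw.\end{aligned}\tag{13}$$

**Proposition 3:** Suppose that the matrix $[\beta^{(2)}_{gj}]_{g=0,1;\,j=1,2}$ is invertible. There is $c\in(0,1)$, depending only on the $\beta$'s, with the following property. Let $0<\gamma\le c$, $N^{-c\gamma^2}\le\kappa\le1/6$ and $\lambda=\kappa/\gamma$. Then there are $\Gamma_j\ge0$, independent of the intervals, such that:

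(i) $\|\Gamma_1+\Gamma_2+\Gamma_3\|\le\gamma$, and $\Psi_0$ exists with $\|\Psi_0(t)\|\le2$;

(ii) every compact $\mathcal L$ with $\|\mathcal L-\mathcal L_0\|\le c$ has a singular time, and all its singular times precede the end of $I_0$.

*Proof:* See Appendix B. ∎

The idea is that eliminating the later generation can leave the earlier one with any matrix within a small multiple of $\gamma^2$ of the identity, up to a scalar factor. We choose one whose inverse triangular factor has a large negative average.

### A. Case I: Nonexponential Discounting

**Theorem 4:** Fix $T,d_1,d_2$, with $d_2$ not exponential. There is $c>0$ such that, whenever $0<\gamma\le c$ and $n^{-c\gamma^2}\le\kappa\le1/6$, some game (1)–(2) of state dimension $n$ with piecewise constant coefficients satisfies
$$m=2,\quad A=0,\quad Q_1=(\kappa/\gamma)Q_2,\quad\gamma_2\le\gamma,\quad\gamma_1\le\kappa,$$
and has a singular time. A singular time persists under sufficiently small uniform perturbations of $(A,B,Q_1,Q_2)$. Both conclusions of Proposition 2 hold for all these games.

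*Proof:* There are $0<t_0<t_1<s_1<s_2<T$ for which $[d_2(s_j-t_g)]$ is invertible. Otherwise, letting $t_0\to0$ and $s_1\to t_1$ gives $d_2(t_1)d_2(s_2-t_1)=d_2(s_2)$, and $d_2$ would be exponential.

Put $s_3=T$ and $\beta^{(i)}_{gj}=d_i(s_j-t_g)$. Let $c$ be half the constant of Proposition 3. The hypothesis forces $n\ge36$, so $N=\lfloor n/4\rfloor\ge\sqrt n$ and Proposition 3 applies. Any remaining coordinates are left uncontrolled and unweighted.

For small $\eta$, let $I_g=[t_g,t_g+\eta)$. Set $Q_2=\Gamma_j/\eta$ on $[s_j,s_j+\eta)$ for $j=1,2$, set $Q_2(T)=\Gamma_3$, and set $Q_2=0$ elsewhere. Let $Q_1=\lambda Q_2$. Then $G_2^*G_2=R^*(\sum_j\Gamma_j)R$, which gives the bounds on the gains.

The noise-free state is constant after $I_1$. By (5) and (10), $\mathcal L$ is therefore given by (13) with $H_i(t)$ replaced by $\int_t^Td_i(s-t)Q_2(s)\,\nu(ds)$. On $I_0\cup I_1$ this matrix differs from $H_i(t)$ by $O(\eta)$. Since $\int_0^T\|B\|^2dt=2N$ does not depend on $\eta$, we have $\|\mathcal L-\mathcal L_0\|\to0$ as $\eta\to0$. Proposition 3 now gives a singular time.

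Finally, (7) and (12) show that $\mathcal L$ depends continuously on the coefficients. This proves persistence. ∎

When $\kappa=\gamma$ and $d_1=d_2$, the two players differ only in who leads.

**Corollary 1:** Fix $T,d_1,d_2$. If $d_2$ is exponential, then $\gamma^*(n)\ge1/3$ for all $n$. Otherwise there are constants $c',C'>0$ such that, for all large $n$,
$$c'\sqrt{\frac{\log\log n}{\log n}}\le\gamma^*(n)\le C'\sqrt{\frac{\log\log n}{\log n}}.$$

*Proof:* The first claim is Theorem 3(i). For the second, let $\gamma^2=\theta\log\log n/\log n$ with $n$ large. If $\theta=1/(8C_0)$, then $(1+n\ell T)^{-C_0\gamma^2}\ge(\log n)^{-1/4}\ge4\gamma$, so Theorem 3(ii) applies. If $\theta=1/c$, then $n^{-c\gamma^2}=1/\log n\le\gamma$, so Theorem 4 applies with $\kappa=\gamma$. ∎

### B. Case II: A Mean-Field Term

Let $\mathcal J=[T/3,2T/3)$, and consider the following special case of [1]:
$$\begin{aligned}dx&=\big[B(u+v)-\tfrac12 1_{\mathcal J}\,x\big]ds+1_{\mathcal J}\,x\,dW,\\ J_i&=\mathbb E_t\Big[\int_t^T|u_i|^2ds+|x(T)|_M^2\Big]+|\mathbb E_tx(T)|^2_{\bar M}.\end{aligned}\tag{14}$$
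The players are identical and do not discount. The gain is now the least $\gamma$ such that, from $x(0)=0$, the terminal cost at $t=0$ is at most $\gamma\,\mathbb E\int_0^T|u+v|^2ds$.

**Theorem 5:** For every $T,\gamma>0$, there are $n$, a piecewise constant $B$, and $M,\bar M\ge0$ such that (14) has gain at most $\gamma$ and the following hold. The follower has a unique equilibrium control for every $(t,\xi,u)$. For every $x_0$ outside a proper subspace, there is no equilibrium.

*Proof:* See Appendix C. ∎

## VI. Conclusions

For the games (1)–(2), a dimension-free small-gain theorem holds exactly when the follower discounts exponentially. The leader's discount function does not affect this dichotomy. In the nonexponential case, Picard iteration reaches the critical gain up to a constant factor. Beyond that gain the equilibrium itself may fail to exist, so no other treatment of the RDEs can improve the order.

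Our examples use time-varying coefficients, and we do not determine the critical gain for constant ones. For mean-field costs we have proved that no dimension-free bound exists, but we do not claim a sharp rate.

## Appendix A: Proofs of Proposition 1 and Theorem 2

Let player $i$ add $\delta$, supported in $[t,t+\epsilon)$, to his control. Write
$$\|\cdot\|_{(t)}=(\mathbb E_t|\cdot|^2)^{1/2},\qquad \mathfrak n^2=\mathbb E_t\int|\delta|^2ds,\qquad \mathfrak x=\big\|\sup\nolimits_{s\ge t}|x(s)|\big\|_{(t)}.$$
Put $\Phi_1=\Psi$ and $\Phi_2=\Phi$. Constants here may depend on the game. We claim that the state variation satisfies, for all $s\ge t$,
$$\|\delta x(s)\|_{(t)}\le C\epsilon^{1/2}\mathfrak n,\qquad\Big\|\delta x(s)-\int_t^s\Phi_i(s,r)B(r)\delta(r)\,dr\Big\|_{(t)}\le C\epsilon^{3/2}\mathfrak n.\tag{A.1}$$
For $i=2$ this is immediate, so the argument after the next paragraph proves Proposition 1 first.

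For $i=1$, Proposition 1 shows that the follower's variation solves $\delta v(s)=-\mathbb E_s[K(\delta+\delta v)](s)$ on $[t,T]$. The kernel of $K$ is bounded, so $\|K\delta(s)\|_{(t)}\le C\epsilon^{1/2}\mathfrak n$. Contraction gives $\mathbb E_t\int|\delta v|^2ds\le C\epsilon\mathfrak n^2$. Using the equation again gives $\|\delta v(s)\|_{(t)}\le C\epsilon^{1/2}\mathfrak n$. Since $\Phi-\Psi=O(\epsilon)$ within the window, (A.1) holds for $s\le t+\epsilon$. For later $s$, uniqueness in Proposition 1 gives $\delta x(s)=\Psi(s,t+\epsilon)\,\delta x(t+\epsilon)$, which extends (A.1).

Let $\varrho_2$ and $\varrho_1$ be the left side minus the right side of (5) and (10), respectively. Expand (2), using (A.1) and $d_i(s-t)=d_i(r-t)d_i(s-r)+O(\epsilon)$ for $r$ in the window. The change in cost is
$$\Delta J_i=\mathbb E_t\int_t^{t+\epsilon}d_i(r-t)\big(|\delta|^2+2\langle\varrho_i,\delta\rangle\big)dr+O(\epsilon\mathfrak n^2+\epsilon^{3/2}\mathfrak n\mathfrak x).\tag{A.2}$$
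If $\varrho_i=0$, then for small $\epsilon$,
$$\Delta J_i\ge\tfrac12\mathfrak n^2-C\epsilon^{3/2}\mathfrak n\mathfrak x\ge-C'\epsilon^3\mathfrak x^2.$$
This proves sufficiency.

Conversely, let $t$ be a Lebesgue point of $r\mapsto\varrho_i(r)$ in mean square. Take $\delta=-\varrho_i(t)$ on the window. By (A.2), $\Delta J_i/\epsilon\to-|\varrho_i(t)|^2$ in $L^1$, and hence almost surely along a sequence. Definition 1 forces $\varrho_i(t)=0$ for a.e. $t$. ∎

## Appendix B: Proof of Proposition 3

**Lemma 1:** Let $\alpha\in\mathbb C$ and $a=\operatorname{Re}\alpha$, with $0<\operatorname{Im}\alpha\le a\le1/8$. Let $\Sigma$ be the $N\times N$ matrix with $\Sigma_{jk}=\alpha/(\alpha+k-j)$. There is a unit lower triangular $Y_\Sigma$ such that $\Sigma Y_\Sigma$ is upper triangular and
$$\|\Sigma-I\|\le Ca,\qquad\|Y_\Sigma\|\le CN^a,\qquad\Big|\frac1N\sum_{j,k}(Y_\Sigma)_{jk}-N^\alpha\Big|\le CaN^a,$$
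where $C$ is absolute.

*Proof:* The matrix $\Sigma$ is Toeplitz, with symbol
$$\frac{\pi\alpha}{\sin\pi\alpha}\,e^{\mathrm i\alpha(\theta-\pi)}=1+O(a),\qquad 0<\theta<2\pi.$$
This gives the first bound.

Put $p_L=\prod_{j=1}^L(1-\alpha/j)^{-1}$. Then $p_L=(L+1)^\alpha e^{O(a)}$, uniformly in $L\ge0$. Define $y_0,\dots,y_L$ by
$$p_L\,\frac{\prod_{j=1}^L(z-j)}{\prod_{k=0}^L(z-\alpha-k)}=\sum_{k=0}^L\frac{y_k}{z-\alpha-k}.$$
Taking residues gives $y_0=1$ and
$$y_k=\frac\alpha k\,\frac{p_L}{p_{L-k}}\prod_{j=1}^{k-1}\Big(1+\frac\alpha j\Big),\qquad k\ge1.$$
Place these numbers in column $N-L$ of $Y_\Sigma$, from the diagonal downward. Evaluation at $z=1,\dots,L$ shows that $\Sigma Y_\Sigma$ is upper triangular.

Letting $z\to\infty$ shows that this column has sum $p_L$. The identity $(L+1)p_L-Lp_{L-1}=(1+\alpha)p_L$ gives
$$\sum_{L=0}^{N-1}p_L=\frac{Np_{N-1}+\alpha}{1+\alpha},$$
which proves the third bound.

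For $k\ge1$ we have $|y_k|\le Ca\,k^{a-1}\big(\frac{L+1}{L+1-k}\big)^a$. The entries with $k\le(L+1)/2$ have absolute row and column sums at most $Ca\sum_{k\le N}k^{a-1}\le CN^a$. The squared moduli of the other entries sum to at most
$$Ca^2\sum_{l\le N}l^{4a-2}\sum_{j\le l}j^{-2a}\le CN^{2a}.$$
The second bound follows. ∎

*Proof of Proposition 3:* Below, $C$ depends only on the $\beta$'s. We choose small constants in the order $c_2$, $c_1\le1/8$, $c$.

*Step 1: the weights.* Define $a$ and $\alpha$ by
$$N^a=\frac4{\kappa\beta^{(1)}_{03}},\qquad\alpha=a+\frac{\mathrm i\pi}{\log N}.$$
Then $N^\alpha=-N^a$. Since $N^a\ge24>e^\pi$, we have $\operatorname{Im}\alpha\le a$. Also $a\log N\le C\log(1/\kappa)$, so $a\le Cc\gamma^2$. Thus Lemma 1 applies.

Put $q=c_1\gamma$ and $b_g=1+q(\beta^{(2)}_{g1}+\beta^{(2)}_{g2})$. Set
$$F^0=-\frac{b_0b_1}{c_2q}(\Sigma-I),\qquad F^1=c_2qI.$$
For small $c$, both have norm at most $c_2q$. Solve $\sum_{j=1}^2\beta^{(2)}_{gj}F_j=F^g$, $g=0,1$, for $F_1,F_2$. For small $c_2$, we have $\|F_j\|\le q$. Let $e$ be the unit vector $(N^{-1/2}(1,\dots,1),0)$, and define
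$$\Gamma_j=\begin{bmatrix}qI&F_j\\F_j^*&qI\end{bmatrix}\quad(j=1,2),\qquad\Gamma_3=\frac\gamma2\,ee^\top.$$
Here $ee^\top$ has real rank one. These matrices are positive semidefinite, and their sum has norm at most $4q+\gamma/2\le\gamma$.

*Step 2: the follower's response.* We have $B^\top H_2=B^\top\mathbf K$, where
$$\mathbf K=\mathbf K_0+\beta^{(2)}_{03}\Gamma_3,\qquad I+\mathbf K_0=\begin{bmatrix}b_0I&F^0\\c_2qI&b_1I\end{bmatrix}.$$
Both $\mathbf K_0$ and $\mathbf K$ have norm at most $\gamma$. Let $\Lambda_k$ project onto the complex coordinates after the $k$th. For $t$ in slot $k$,
$$\Lambda(t):=\int_t^TBB^\top ds=\Lambda_k+\theta(t)\,\iota_k\iota_k^\top,\qquad0\le\theta(t)\le1.$$
Hence $\Psi_0(t)=(I+\Lambda(t)\mathbf K)^{-1}$ has norm at most $2$. This completes (i).

Define $\mathbf Y$ as below. Direct multiplication gives the second identity:
$$\mathbf Y=\begin{bmatrix}Y_\Sigma&0\\-c_2qb_1^{-1}Y_\Sigma&I\end{bmatrix},\qquad(I+\mathbf K_0)\mathbf Y=\begin{bmatrix}b_0\Sigma Y_\Sigma&F^0\\0&b_1I\end{bmatrix}.$$
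The first matrix is unit lower triangular and the second is upper triangular. Thus $(I+\Lambda_k\mathbf K_0)\mathbf Y\iota_k=\iota_k$, and so $\|\mathbf Y\iota_k\|\le2$. For $t$ in slot $k$ it follows that
$$(I+\Lambda(t)\mathbf K)\mathbf YB(t)=B(t)(I+D(t))+\beta^{(2)}_{03}\Lambda(t)\Gamma_3\mathbf YB(t),$$
where $D(t)=\theta(t)\,\iota_k^\top\mathbf K_0\mathbf Y\iota_k$ has norm at most $2\gamma$. Put $D=0$ outside the slots.

Let $Zw=\int_0^T\Psi_0Bw\,dt$. Multiplying the last identity by $\Psi_0(t)$ gives $\mathbf YR=Z(I+D)+X$, where
$$\|X\|_2^2\le\gamma^2\int_0^T|B^\top\mathbf Y^\top e|^2dt=\gamma^2|\mathbf Y^\top e|^2.$$
Since $\|\mathbf Y\|\le CN^a$, we obtain
$$\|Z-\mathbf YR\|\le C\gamma N^a,\qquad\|Z\|\le CN^a.\tag{B.1}$$

*Step 3: the singular time.* By (13),
$$\mathcal L_0=R^*\mathbf KR+\lambda\sum_{g,j}\beta^{(1)}_{gj}\,1_{I_g}Z^*\Gamma_jR.$$
The first term has norm at most $\gamma$. The terms with $j=1,2$ have norm at most $C\lambda qN^a\le Cc_1$. In the terms with $j=3$, replacing $Z$ by $\mathbf YR$ causes an error of at most $C\gamma$, by (B.1).

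The vector $\mathbf Y^\top e$ lies in the first block, so $R^*\mathbf Y^\top e$ is supported in $I_0$. Consequently, every $\mathcal L$ as in (ii) has the form
$$\mathcal L=\varphi\langle\psi,\cdot\rangle+E,\qquad\varphi=2N^{-a}R^*\mathbf Y^\top e,\quad\psi=R^*e,\quad\|E\|\le C(c+c_1)\le\tfrac12.$$
Here $\|\psi\|=1$ and $\|\varphi\|\le C$. By Lemma 1,
$$\langle\psi,\varphi\rangle=2N^{-a}e^\top\mathbf Ye=-2+O(a).$$
A time $r$ is singular exactly when the continuous real function
$$f(r)=1+\big\langle\Pi_r\psi,\,(I+\Pi_rE\Pi_r)^{-1}\Pi_r\varphi\big\rangle$$
vanishes. We have $f(0)\le-1+C(c+c_1)<0$, while $f=1$ from the end of $I_0$ onward. This proves (ii). ∎

## Appendix C: Proof of Theorem 5

Let $I_0=[0,T/3)$ and $I_1=[2T/3,T)$. Across $\mathcal J$, the state is multiplied by
$$\zeta=\exp\big(W(2T/3)-W(T/3)-T/3\big).$$
This factor is independent of $\mathcal F_{T/3}$, with $\mathbb E\zeta^2=1$ and $\vartheta:=\mathbb E\zeta<1$. Put $\zeta_t=\zeta$ on $I_0$ and $\zeta_t=1$ on $I_1$.

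Let $\beta^{(i)}_{02}=\vartheta^2$, and let all other $\beta$'s equal $1$. Decrease $\gamma$ if necessary, and apply Proposition 3 with $\kappa=\gamma$ and $N$ large. Set $M=\Gamma_1+\Gamma_3$ and $\bar M=\Gamma_2$.

Since $\mathcal L_0=k_0R$, a time $r$ is singular exactly when the matrix
$$\Theta(r)=I+\int_r^TBk_0\,dt$$
is singular. Thus $\Theta(r^*)$ is singular for some $r^*\in I_0$, while $\Theta(2T/3)$ is invertible. Replace $B$ by $1_{[r^*,T]}B$. This leaves $\Psi_0$, $k_0$ and $\Theta$ unchanged on $[r^*,T]$. Where $B=0$, equilibrium controls vanish, so below we consider only times where $B\neq0$.

From the zero state, the two blocks of $x(T)$ come from $\zeta\int_{I_0}Bw\,dt$ and $\int_{I_1}Bw\,dt$. Hence $\mathbb E|x(T)|^2\le\mathbb E\int|w|^2dt$, and the gain is at most $\|M+\bar M\|\le\gamma$.

*The follower.* Put
$$y(t)=\mathbb E_t\big[\zeta_t\big(Mx(T)+\bar M\,\mathbb E_tx(T)\big)\big].$$
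A deviation within $I_g$ changes $x(T)$ by $\zeta_t\int B\delta\,ds$. Expanding the cost gives the main term of (A.2), with $d_2=1$ and $\varrho_2=v+B^\top y$. The error is
$$O\big(\epsilon\mathfrak n^2+\epsilon^{1/2}\mathfrak n\,\|\mathbb E_{t+\epsilon}x(T)-\mathbb E_tx(T)\|_{(t)}\big).$$
The last factor decreases to zero almost surely and in $L^2$. The argument of Appendix A therefore shows that $v=-B^\top y$ is necessary and sufficient. The linear part of this equation has norm at most $\|M\|+\|\bar M\|\le2\gamma<1$, so it has a unique solution.

*The leader.* Let the leader add an $\mathcal F_t$-measurable constant $\delta$ on a window within $I_g$, and put $\xi=\int B\delta\,ds$. Substitution into $v=-B^\top y$ shows that the unique response is
$$\delta v(s)=-\frac{\zeta_t}{\zeta_s}B(s)^\top H_2(s)\Psi_0(t)\xi,\qquad\delta x(T)=\zeta_t\Psi_0(t)\xi.$$
The Lebesgue point argument of Appendix A then makes $u=-B^\top\Psi_0^\top y$ necessary. So every equilibrium satisfies $w=-B^\top(I+\Psi_0^\top)y$.

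On $I_1$ this reads $w(t)=-k_0(t)\,\mathbb E_tx(T)$, which gives
$$\Theta(2T/3)\,\mathbb E_{2T/3}\,x(T)=\zeta\,x(T/3).$$
Put $z=\Theta(2T/3)^{-1}\mathbb Ex(T/3)$. Then $\mathbb E[\zeta x(T)]=z$ and $\mathbb Ex(T)=\vartheta z$. On $I_0$ we obtain $\mathbb Ey(t)=(M+\vartheta^2\bar M)z$, and so $\mathbb Ew(t)=-k_0(t)z$. Therefore
$$x_0=\mathbb Ex(T/3)+\int_{r^*}^{T/3}Bk_0z\,dt=\Theta(r^*)z.$$
Thus $x_0$ must lie in the range of a singular matrix. ∎
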